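# A Short Proof of the Expressivity of Random Recurrent Networks with Learned Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent ReLU network with frozen random weights can approximate finite trajectories of a continuous dynamical system when only its constant inputs (biases) and initial state are chosen. The existing proof builds a fully tuned recurrent network and then locates a near copy of it inside the random one. Here we give a proof that needs neither step. It is an induction on time, in which new units stay exactly silent until a given step and then correct the output error at that step. The only approximation theorem used is that of Stone and Weierstrass.

**Keywords:** random networks; recurrent neural networks; bias learning; universal approximation

## Introduction

How much a circuit can learn without changing its synapses matters both to models of the brain and to the fine-tuning of artificial networks. Williams et al. (2024) announced that learning biases alone makes a wide random network universal, first for functions and then, in their main theorem, for finite trajectories of dynamical systems. The only proof we know of is in Williams et al. (2025). It uses the approximation theory of Recurrent Neural Networks (RNNs) (Schäfer & Zimmermann, 2006) to build a reference RNN with small weights. It then finds a random sub-network whose weights, including those between every pair of its units, are close to the reference weights, and silences all other units. Errors must be followed through the dynamics twice: from the system to the reference RNN, and from that RNN to its copy.

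Several of our ingredients are borrowed. Rescaling ReLU units, matching a single unit to a random one, and silencing unused units come from the feedforward argument of Williams et al. (2025); see also Malach, Yehudai, Shalev-Shwartz, and Shamir (2020) on pruning units. Proving density of ridge functions through exponentials is classical (Diaconis & Shahshahani, 1984), as is the fact that an open set of directions suffices (Lin & Pinkus, 1993). Storing the input history to avoid error accumulation is known for RNNs with designed weights (Lo, 1994; Bishop, 2022). Adding units to fit the residual of a frozen network recalls cascade-correlation (Fahlman & Lebiere, 1990).

The present note uses biases to decide *when* a unit first becomes active. Until then, the unit has no effect on the network, whatever its outgoing weights. We can therefore correct the output at time $t+1$ while leaving all earlier times exactly as they were, and each correction is a feedforward problem.

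## Theory

Let $\phi(\xi)=\max(\xi,0)$, applied coordinatewise to vectors. Fix $\alpha>0$ and a norm on the output space $\mathbb R^l$. The weights of each unit are uniform on the max-norm ball of radius $\alpha$, so all weights are independent and uniform on $[-\alpha,\alpha]$. This is the model as made precise by Williams et al. (2025); see also Remark 2.

We use the **Stone–Weierstrass theorem** in the following form (Rudin, 1976, Theorem 7.32): an algebra of continuous real functions on a compact set $K$ that separates points and has no common zero is uniformly dense in $C(K)$.

Call a sequence in $\mathbb R^k$ *rich* if every nonempty open subset of $(-\alpha,\alpha)^k$ contains infinitely many of its terms. Independent uniform samples from this cube are almost surely rich, since each of the countably many rational boxes in it is almost surely hit infinitely often. Richness survives dropping coordinates or finitely many terms.

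### Feedforward networks

In the following lemma, $K$ will hold the signals that a new unit may receive at present, and $P$ those it may have received in the past.

**Lemma 0.1** *Let $K\neq\emptyset$ and $P$ be compact subsets of $\mathbb R^n$ such that*
$$O=\{a\in\mathbb R^n:\ a\cdot u>a\cdot v\ \text{ for all }u\in K,\ v\in P\}$$
*is nonempty. Let $(a_i,c_i)_{i\ge1}$ be a rich sequence in $\mathbb R^n\times\mathbb R^l$, let $f:K\to\mathbb R^l$ be continuous, and let $\epsilon>0$. For every sufficiently large $N$ there are biases $b_1,\dots,b_N$ such that the layer $h=(h_1,\dots,h_N)$, with $h_i(u)=\phi(a_i\cdot u+b_i)$, satisfies:*

*(i) $h=0$ on $P$;*

*(ii) on $K$, the map $h$ is injective and never the zero vector;*

*(iii) $\|f-\sum_i c_ih_i\|<\epsilon$ on $K$.*

*Proof.* The set $O$ is open by compactness, and closed under sums and positive multiples. For each $a\in O$ fix $\theta_a$ with $a\cdot v<\theta_a<a\cdot u$ for all $v\in P$ and $u\in K$.

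*Memory.* Since $O\cap(-\alpha,\alpha)^n$ is open and nonempty, it contains $n$ linearly independent vectors $a_i$. Give these units the biases $b_i=-\theta_{a_i}$. They vanish on $P$ and equal $a_i\cdot u-\theta_{a_i}>0$ on $K$, so they alone ensure (ii). Let $\tilde f$ be $f$ minus their contribution $\sum c_ih_i$.

*Approximation.* The functions $u\mapsto e^{a\cdot u}$ with $a\in O$ are positive. They span an algebra because $O+O\subset O$, and they separate points because $O$ spans $\mathbb R^n$. Their span is therefore dense in $C(K)$. By linear interpolation, $e^\xi$ is uniformly approximated on the compact set $a\cdot K\subset(\theta_a,\infty)$ by continuous piecewise linear functions that vanish for $\xi\le\theta_a$. These are linear combinations of ramps $\phi(\xi-\theta)$ with $\theta\ge\theta_a$. Treating each output coordinate in turn, we can thus approximate $\tilde f$ on $K$, with error less than $\epsilon$, by a finite sum of terms
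$$c\,\phi(a\cdot u+b),\qquad\text{where } c\in\mathbb R^l\ \text{ and }\ a\cdot v+b<0\ \text{ for all }v\in P. \tag{1}$$

*Matching.* Each term (1) is the sum of $k^2$ copies of $\frac ck\,\phi\big(\frac ak\cdot u+\frac bk\big)$. Taking $k$ large, we may assume that every $(a,c)$ lies in $(-\alpha,\alpha)^{n+l}$. The error bound and the inequalities in (1) are strict and hold on compact sets, so they survive small changes of the pairs $(a,c)$. By richness we can replace each pair by a sufficiently close $(a_i,c_i)$, using a new index each time, and set $b_i=b$. For any $N$ beyond the indices used, give each remaining unit a bias so negative that it vanishes on $K\cup P$. Now (i) and (iii) hold as well. ∎

When $P=\emptyset$ we have $O=\mathbb R^n$, and (iii) gives the feedforward result of Williams et al. (2024).

### Recurrent networks

Let $U\subset\mathbb R^q$ and $X\subset\mathbb R^d$ be nonempty compact sets of states and inputs. Let $F:U\times X\to U$ and $g:U\to\mathbb R^l$ be continuous. The target system and the RNN of width $m$ are
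$$z_{t+1}=F(z_t,x_t),\qquad y_t=g(z_t),$$
$$r_{t+1}=\phi(Wr_t+Bx_t+b),\qquad \hat y_t=Cr_t,$$
where $W\in\mathbb R^{m\times m}$, $B\in\mathbb R^{m\times d}$ and $C\in\mathbb R^{l\times m}$. Write $B_i$ for row $i$ of $B$ and $C_i$ for column $i$ of $C$.

**Theorem 0.1** *Fix $T\in\mathbb N$ and $\epsilon>0$, and let the entries of $W$, $B$ and $C$ be independent and uniform on $[-\alpha,\alpha]$. With probability tending to $1$ as $m\to\infty$, there are a bias vector $b\in\mathbb R^m$ and a continuous initial condition $r_0=r_0(z_0)$ such that*
$$\|\hat y_t-y_t\|<\epsilon\qquad\text{for all }0\le t\le T,\ \ z_0\in U,\ \ x_0,\dots,x_{T-1}\in X.$$

*Proof.* Draw the weights of infinitely many units at once, and let the network of width $m$ consist of the first $m$ units. Almost surely, for every $m$, the sequence
$$(W_{i1},\dots,W_{im},B_i,C_i)_{i\ge1} \tag{2}$$
is rich. Fix such weights.

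The *history* at time $t$ is $\omega_t=(z_0,x_0,\dots,x_{t-1})\in U\times X^t$. When $r_0$ is continuous, $r_t$, $\hat y_t$ and $y_t$ are continuous functions of $\omega_t$. We show by induction on $t$ that every sufficiently large width admits $b$ and a continuous $r_0$ such that:

(a) $\|\hat y_s-y_s\|<\epsilon$ for all $s\le t$ and all histories;

(b) the map $\omega_t\mapsto r_t$ is injective;

(c) some vector $\lambda$ satisfies $\lambda\cdot r_t>0$, and $\lambda\cdot r_s=0$ for $s<t$, for all histories.

*Time zero.* Apply the lemma with $K=U$, $P=\emptyset$, $f=g$, $a_i=(W_{i1},\dots,W_{iq})$ and $c_i=C_i$. Take $r_0=h(z_0)$, $b=0$ and $\lambda=(1,\dots,1)$. Then (iii) gives (a), and (ii) gives (b) and (c).

*From $t$ to $t+1$.* Take one network, of width $m$, that satisfies (a)–(c) at time $t$. Letting the history vary, form the compact sets
$$K=\{(r_t,x_t)\},\qquad P=\{(r_s,x_s):s<t\}.$$
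By (c), $(\lambda,0)\in O$. By (b), the map $\omega_{t+1}\mapsto(r_t,x_t)$ is a continuous bijection from a compact set onto $K$, so its inverse is continuous. The network's next error can therefore be written as
$$y_{t+1}-\hat y_{t+1}=f(r_t,x_t)$$
with $f$ continuous on $K$.

Apply the lemma to this $f$ and the units $i>m$, with $a_i=(W_{i1},\dots,W_{im},B_i)$ and $c_i=C_i$. For any sufficiently large $N$, add the next $N$ units to the network, with the biases from the lemma and initial state zero.

Denote the enlarged state by $r'_s$. If $r'_s=(r_s,0)$, then every weight leaving a new unit multiplies zero, so $r'_{s+1}=(r_{s+1},h(r_s,x_s))$. Starting from $s=0$ and using (i), we obtain
$$r'_s=(r_s,0)\quad\text{for }s\le t,\qquad r'_{t+1}=\big(r_{t+1},\,h(r_t,x_t)\big).$$
The outputs up to time $t$ are unchanged, and the output at time $t+1$ gains $\sum_i c_ih_i(r_t,x_t)$. Thus (iii) gives (a). By (ii), $r'_{t+1}$ determines $(r_t,x_t)$ and hence $\omega_{t+1}$, which gives (b). The sum of the new coordinates is zero up to time $t$ and, by (ii), positive at time $t+1$, which gives (c). This completes the induction.

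Finally, let $E_m$ be the event in the theorem. It is measurable, being a union over $(b,r_0)$ of open sets of weights. By (a) with $t=T$, almost surely $E_m$ holds for all large $m$. Hence $\Pr(E_m)\to1$. ∎

**Remark 1.** The same proof gives more.

- The richness of (2) does not involve the target. Almost surely, one infinite draw of weights serves every system, horizon and accuracy.
- Richness depends on $W$ only through its entries below the diagonal. The others may be arbitrary, so $W$ could for example be symmetric.
- The target $y_t$ may be any continuous function of $\omega_t$.
- Leaky networks $r_{t+1}=\rho r_t+\beta\phi(Wr_t+Bx_t+b)$ with $\beta\neq0$, as in Williams et al. (2025), are covered. The new units equal $\beta h$ at time $t+1$, so one applies the lemma to $f/\beta$ with accuracy $\epsilon/|\beta|$ and divides the new $\lambda$ by $\beta$.

**Remark 2.** The informal statement in Williams et al. (2024) leaves two conventions implicit. In each case the obvious alternative to our reading is false.

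First, $b$ and $r_0$ cannot be fixed before the weights are drawn. If $g$ is a constant of norm at least $\epsilon$, then $C$ and $-C$ cannot both succeed with the same $W,B,b,r_0$. The success probability would be at most $1/2$.

Second, the ball of radius $\alpha$ from which $(W_{i1},\dots,W_{im},B_i,C_i)$ is drawn cannot be Euclidean. Take $U=X=[0,1]$, $F(z,x)=x$, $g(z)=(2\alpha^2+2)z$ and $\epsilon=1$. Changing $x_0$ from $0$ to $1$ moves $\hat y_1$ by at most $S=\sum_i|B_iC_i|$, so success requires $S>2\alpha^2$. On the Euclidean ball each of the $m+2$ coordinates has second moment at most $\alpha^2/(m+2)$, so $\mathbb E S\le\alpha^2$. By Markov's inequality, the success probability would be at most $1/2$ at every width.

## Conclusion

The recurrent theorem follows from one feedforward lemma, applied once per time step. The proof needs no universality theorem for RNNs, no search for a sub-matrix of the recurrent weights, and no estimate of how errors grow along trajectories. Like the original result, it establishes existence and gives no practical bound on the width. It treats the ReLU, as the original theorem does, and does not address the other activations allowed by Williams et al. (2025).
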